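# On Scheduling Multi-Stage Co-flows with Finite Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data delivered by one stage of a data-parallel job stays in a server's memory until later stages have used it. We study co-flow scheduling under this constraint. The co-flows are ordered by an arbitrary directed acyclic graph, have release times and deadlines, and keep data items in any number of finite buffers. The ports of each flow and the buffer of each item are given. Ahmadi, Khuller, Purohit and Yang gave constant approximations for independent co-flows without buffers. The published guarantees for general dependency graphs of co-flows grow at least linearly with the number of ports or stages, and they ignore memory.

Let $N$ be the size of the instance, with demands and release times in unary. Whenever a feasible schedule exists, our randomized algorithm meets all release times and deadlines using $O(\log^{11}N)$ times the given speed and buffer space. Its total weighted flow time is within $1+\delta$ of the optimum, for any fixed $\delta>0$, and its expected running time is $N^{O(\log N/\log\log N)}$. In expected polynomial time the two factors are $O(N^\zeta)$, for any fixed $\zeta>0$. Without deadlines, and with the same enlarged buffers, we approximate makespan and weighted completion time within these factors at unit speed. Neither the speed nor the buffer factor can be lowered to $(\log N)^{1-\zeta}$ in quasi-polynomial time, unless NP has randomized quasi-polynomial time algorithms.

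**Keywords:** Co-flow scheduling, Precedence constraints, Memory constraints, Resource augmentation

## 1 Introduction

A job in a framework such as MapReduce or Spark passes through many stages of computation and communication. The co-flow abstraction of Chowdhury and Stoica [5] describes one communication stage. Two things tie the stages together. A stage cannot start before its inputs exist, and those inputs occupy memory while they wait. The second constraint changes the nature of the problem. A scheduler that keeps the network busy by starting many jobs may fill the servers with intermediate data, after which no job can proceed. In this paper we give an algorithm that controls time and memory together, for arbitrary dependencies and any number of buffers.

The network is an $m\times m$ non-blocking switch. Co-flow $j$ has a nonzero integer demand matrix $D^j$, whose units we call *packets*. It also has a weight $w_j\ge0$, an integer release time $r_j\ge 0$ and a deadline $d_j$, which is a positive integer or $\infty$. Time is divided into slots $1,2,\ldots$. At *speed* $\sigma$ each slot consists of $\sigma$ *rounds*, and the packets sent in one round form a matching between input and output ports. The packets of $j$ must be sent in slots $r_j+1,\ldots,d_j$. The co-flows are partially ordered, and if $j\prec j'$ then every packet of $j'$ is sent in a later round than every packet of $j$. The completion time $C_j$ is the slot of the last packet of $j$, and the flow time of $j$ is $C_j-r_j$. A preemptive computation stage on a given server is a flow between two ports reserved for that purpose.

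We are also given *buffers* with positive capacities, and *items*. Item $a$ has a size, a buffer, and a nonempty set $J_a$ of co-flows that produce or use it. It occupies its buffer from the first round in which a packet of $J_a$ is sent through the last such round.

A *$(\sigma,\beta)$-schedule* has speed $\sigma$, obeys all release times, deadlines and precedence constraints, and never fills a buffer beyond $\beta$ times its capacity. A $(1,1)$-schedule is called *feasible*. The *size* $N$ of an instance is $m+\max_j r_j$ plus the number of packets, items and buffers. Weights, item sizes and capacities may be written in binary, and our running times omit a factor polynomial in their length.

### 1.1 Related Work

For independent co-flows, Qiu, Stein and Zhong [20] gave the first constant approximation for weighted completion time. Ahmadi, Khuller, Purohit and Yang [1], whose paper is our starting point, obtained ratios of 4 without release times and 5 with them. These were improved by Rohwedder and Schnaars [21], and then to 2.77 and 3.17 by Cherniavskii et al. [4].

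For dependent co-flows, Tian et al. [25] gave an $O(m)$-approximation. Shafiee and Ghaderi [24] used the primal-dual ordering of [1] to obtain $O(\mu\log m/\log\log m)$, where $\mu$ is the largest number of co-flows in a job. They also showed that the port load and the critical path can both be a factor $\Omega(\sqrt\mu)$ below the optimal makespan. Chen [3] gave a ratio linear in the depth of the dependency graph. Single-packet co-flows with diagonal demand matrices form the unit-length case of the unique-machine precedence problem of Davies et al. [6], whose hardness is studied further in [11]. Kulkarni and Li [13] considered flow time for concurrent open shop, and separately for precedence constraints on identical machines. None of these models limits memory.

With one processor and one memory, minimizing space is the register sufficiency problem. It is NP-hard [23] and has a polylogarithmic approximation based on recursive balanced cuts [12]. With many buffers, that method would need cuts that are cheap for all buffers at once. On parallel processors, the smallest makespan and the smallest peak memory cannot both be approximated well by one schedule [7]. One therefore compares against the best schedule that fits a given memory limit, as in the recent work of Lamprou et al. [14]. We know of no earlier subpolynomial guarantee for general dependency graphs with an unbounded number of buffers, even when time is ignored.

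Our proof borrows several ideas. Random delays go back to Leighton, Maggs and Rao [16], and spreading points by random Lipschitz functions of many scales goes back to Feige [8]. The exponential shifts, and Lemma 4 about them, are from Miller et al. [19]. Top-down rounding of a tree-shaped linear program appears in [9], and together with exponential moment bounds in [17]. Our alternation of minima and maxima resembles the regularization of Lasry and Lions [15].

### 1.2 Our Contributions

Our main result is the following.

**Theorem 1** *Fix $\delta,\zeta>0$. There is a randomized algorithm that either correctly reports that no feasible schedule exists, or returns a $(\sigma,\beta)$-schedule whose total weighted flow time is at most $1+\delta$ times that of every feasible schedule. It achieves*

- *$\sigma,\beta=O(\log^{11}N)$ in expected time $N^{O(\log N/\log\log N)}$, or*
- *$\sigma,\beta=O(N^{\zeta})$ in expected time polynomial in $N$.*

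For the objective studied in [1], extra speed is not needed.

**Theorem 2** *For feasible instances without deadlines, we can find a $(1,\beta)$-schedule whose total weighted completion time is at most $\sigma$ times that of the best feasible schedule. Here $\sigma$, $\beta$ and the running time are as in either case of Theorem 1. The same holds for makespan.*

We have not tried to optimize the exponent 11. Some power of $\log N$ is necessary for each resource, even if the other is unlimited.

**Theorem 3** *Fix $\zeta\in(0,1)$, and assume that NP has no bounded-error quasi-polynomial time algorithms. Then no randomized quasi-polynomial time algorithm does either of the following on all feasible instances.*

*(a) Find a schedule, of any speed, with $\beta\le(\log N)^{1-\zeta}$. This holds even on a $1\times1$ switch without release times or deadlines.*

*(b) Find a schedule with $\sigma\le(\log N)^{1-\zeta}$. This holds even with no items, no release times and a common deadline.*

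We do not know whether polylogarithmic factors can be achieved in polynomial time.

### 1.3 Connection to Project Scheduling

We treat ports and buffers in the same way. A packet holds two ports between two events, and an item holds buffer space between two events. This is a resource-constrained project scheduling problem in which the length of each hold is decided by the schedule.

Our main technical result, Lemmas 6 and 7, applies to every problem of this form. It rounds a linear program so that no time lag between ordered events grows by more than a factor $1+\delta$, every hold keeps nearly its minimum length, and every resource is overloaded by at most a factor $\beta$. The switch is used only at the end, to trade overloaded ports for speed. In particular, Theorems 1 and 2 also hold for unit-time task graphs on identical processors with limited memory (Remark 1).

## 2 Preliminaries

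An *event system* consists of the following.

- A finite set $V$ of events, with a reflexive and transitive relation $\preceq$ and two events $\bot,\top$ such that $\bot\preceq v\preceq\top$ for all $v$.
- A set $A$ of *arcs*, which are pairs $e=(u,v)$ with $u\preceq v$. We call $u$ the tail and $v$ the head.
- A set $R$ of resources, and demands $s_i(e)\ge0$ for $i\in R$ and $e\in A$.
- An integer horizon $T\ge1$.

For $f:V\to\mathbb R$ we write $f[u,v]=f(v)-f(u)$, and $f[e]=f[u,v]$ for an arc $e=(u,v)$. We call $f$ a *timetable* if $f[u,v]\ge0$ whenever $u\preceq v$. The arc $(u,v)$ *covers* the time $t$ if $f(u)\le t<f(v)$. The *load* of resource $i$ at time $t$ is the sum of $s_i(e)$ over the arcs that cover $t$. A timetable is *feasible* if $f[\bot,\top]\le T$, every arc has $f[e]\ge1$, and all loads are at most 1 at all times.

### 2.1 Co-flows as an Event System

We need one fact about the switch. It is Kőnig's edge-coloring theorem, also used in [1, 20].

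**Lemma 1.** *A set of packets that uses each port at most $\Delta$ times can be split into $\Delta$ matchings in polynomial time.*

Let $T$ be $\max_j r_j$ plus the number of packets. Deleting an empty slot after time $\max_j r_j$ keeps a schedule feasible and increases no completion time. We may therefore restrict attention to feasible schedules that end by time $T$, and replace each $d_j$ by $\min\{d_j,T\}$.

Create *ticks* $o_0,\ldots,o_T$, with $\bot=o_0$ and $\top=o_T$. Create events $p^-,p^+$ for each packet $p$, events $a^-,a^+$ for each item $a$, and an event $j^+$ for each co-flow $j$. The relation $\preceq$ is generated by

- $o_{t-1}\preceq o_t$ for $1\le t\le T$;
- $o_{r_j}\preceq p^-\preceq p^+\preceq j^+\preceq o_{d_j}$ for each packet $p$ of $j$;
- $j^+\preceq p^-$ if $p$ is a packet of $j'$ and $j\prec j'$;
- $\bot\preceq a^-\preceq p^-$ and $p^+\preceq a^+\preceq\top$ for each packet $p$ of a co-flow in $J_a$.

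The resources are the ports and the buffers. The arcs $(o_{t-1},o_t)$ have no demand. The arc $(p^-,p^+)$ has demand 1 on the two ports of $p$. The arc $(a^-,a^+)$ has a demand only on the buffer of $a$, equal to the size of $a$ divided by the capacity.

**Lemma 2.** *A feasible schedule gives a feasible timetable $\pi$ with $\pi(o_t)=t$ and $\pi(j^+)=C_j$.*

*Proof.* If $p$ is sent in slot $t$, put $\pi(p^-)=t-1$ and $\pi(p^+)=t$. If $a$ occupies its buffer in slots $t,\ldots,t'$, put $\pi(a^-)=t-1$ and $\pi(a^+)=t'$. All the relations are respected and every arc has length at least 1. The load of a resource during $[t-1,t)$ is the fraction of it used in slot $t$. ∎

### 2.2 Linear Programming Relaxation

Consider any event system and let $M=\max\{|V|,|R|,T,3\}$. Choose a rational accuracy $\delta\in(0,1/4]$ and an integer depth $h\ge2$, and set

$$\varepsilon=\frac{\delta}{2h},\qquad L=\Big\lceil\ln\frac{2M}{\varepsilon}\Big\rceil,\qquad Q=\Big\lceil\max\Big\{\frac{4L}{\varepsilon},\,(2T)^{1/h}\Big\}\Big\rceil,$$

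$$\eta_k=\frac{Q^{h-k}}2,\qquad \rho_k=\frac{2\eta_k}{\varepsilon^2}\qquad(0\le k\le h).$$

Note that $\varepsilon\le1/16$, $\eta_0\ge T$ and $\eta_h=1/2$.

The program is indexed by a tree. Its *nodes* are the words $\tau$ over $V$ of length $|\tau|\le h$. The root is the empty word $\emptyset$, and the children of $\tau$ are the words $\tau x$ with $x\in V$. Each node has variables $g_\tau(v)$ for $v\in V$ and $z_\tau(e)$ for $e\in A$. We abbreviate

$$\gamma_{\tau x}(y)=(-1)^{|\tau|}\big(g_{\tau x}(y)-g_\tau(y)\big).$$

Figure 1 lists the constraints. They range over all nodes $\tau$, events $x,y$, pairs $u\preceq v$, arcs $e$ and resources $i$. In (4)–(7), $k=|\tau|<h$.

$$g_\emptyset[\bot,\top]\le T,\qquad z_\emptyset(e)=1 \tag{1}$$

$$g_\tau[u,v]\ge0,\qquad g_\tau[e]\ge z_\tau(e) \tag{2}$$

$$\sum_{e\in A}s_i(e)\,g_\tau[e]\le g_\tau[\bot,\top] \tag{3}$$

$$g_{\tau x}[u,v]\le(1+\varepsilon)\,g_\tau[u,v] \tag{4}$$

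$$\gamma_{\tau x}(y)\ge0,\qquad\gamma_{\tau x}(x)=0 \tag{5}$$

$$\rho_k+\frac2\varepsilon\,\gamma_{\tau x}(y)\ \ge\ \begin{cases}g_{\tau x}[\bot,y]&\text{if $k$ is even}\\ g_{\tau x}[y,\top]&\text{if $k$ is odd}\end{cases} \tag{6}$$

$$z_{\tau x}(e)\ge z_\tau(e)-\varepsilon-\frac{\varepsilon}{\eta_k}\,\gamma_{\tau x}(y)\qquad\text{if $y$ is an endpoint of $e$} \tag{7}$$

**Fig. 1.** The relaxation $\mathbf{LP}_h$. It has $M^{O(h)}$ variables and constraints.

In the intended solution, $g_{\tau x}$ is the timetable $g_\tau$ read on a distorted clock. This clock runs at nearly normal speed around the event $x$. It stands still long before $x$ if $k$ is even, and long after $x$ if $k$ is odd. The variable $z_\tau(e)$ is the length of $e$, truncated at 1.

**Lemma 3.** *For every feasible timetable $\pi$, the program $\mathbf{LP}_h$ has a solution with $g_\emptyset=\pi$.*

The proof is in Appendix B.1.

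## 3 High Level Ideas

A linear program can at best return an average of feasible timetables, and an average can be far from feasible. Suppose that $n$ identical pipelines use the same servers. A good schedule staggers them, but the average over all staggering orders runs them in lockstep, with load $n$. Independent random delays repair this example. In a general dependency graph, however, there are no separate pipelines to delay.

Buffers add a second difficulty. Take $n$ unrelated items, each of which fills the same buffer, and a horizon of $n^3$. A feasible schedule may handle the items quickly, one after another, and keep the last one until the horizon. On average every item arrives by time $O(n)$ and stays for about $n^2$ time. The average distance between any two of these events is $O(n^2)$, and delays of that size leave the load at $\Omega(n)$. The rounding should recognize that these lifetimes come from rare outcomes and shorten them.

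Both difficulties are handled by one observation: *a nondecreasing change of clock does not increase the maximum load.* The program can therefore describe how the timetable looks in a window around any event $x$, then how that view looks in a smaller window around another event, and so on. Every view satisfies the volume bound (3). After one even and one odd step the window is closed on both sides, so its volume is small. Time that an item spends outside the window is not counted.

By (5), a view is the pointwise minimum of its children at even depth, and their pointwise maximum at odd depth. We rebuild the timetable by the same minima and maxima, after giving each child a random shift. These operations preserve every precedence constraint. A child can win only at events near the center of its window, so arcs do not collapse. Moreover, an arc that covers a given time in the parent also covers the corresponding time in a winning child. The load is thus dominated by a branching process whose branches are small and independent.

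Each level loses only a factor $1+O(\varepsilon)$ in expectation. The larger loss, which comes from the ratio $Q$ between consecutive scales, is paid only once.

## 4 Approximation Algorithm for Co-flow Scheduling with Buffers

The algorithm has two stages. The first rounds a solution of $\mathbf{LP}_h$ to a timetable with small loads. The second turns that timetable into a sequence of matchings.

### 4.1 Finding a Timetable

For an inner node $\tau$ of depth $k$, put $\mu_k=3\eta_{k+1}/\varepsilon$. Given numbers $\alpha_{\tau x}$, the *score* of $x$ at the event $y$ is $\gamma_{\tau x}(y)-\alpha_{\tau x}$. The set $K_\tau(y)$ of *candidates* consists of those $x$ whose score at $y$ is within $3\eta_{k+1}$ of the smallest score at $y$.

**Algorithm 1:** Round$(\tau)$, where $k=|\tau|$

1. If $k=h$, return $G_\tau=g_\tau$.
2. Draw independent exponential variables $\alpha_{\tau x}$ of mean $\mu_k$, for $x\in V$. Repeat the whole draw until $\alpha_{\tau x}\le L\mu_k$ for all $x$ and $|K_\tau(y)|\le L$ for all $y$.
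3. Draw $\xi_{\tau x}$ independently and uniformly from $[0,\eta_{k+1}]$. Put $c_{\tau x}=-(-1)^k(\alpha_{\tau x}+\xi_{\tau x})$.
4. Compute $G_{\tau x}=\text{Round}(\tau x)$ for every $x$, using fresh randomness.
5. Return the function $G_\tau$ given by
$$G_\tau(y)=\begin{cases}\min_x\,\big(G_{\tau x}(y)+c_{\tau x}\big)&\text{if $k$ is even,}\\ \max_x\,\big(G_{\tau x}(y)+c_{\tau x}\big)&\text{if $k$ is odd.}\end{cases}$$

An event $x$ that attains this minimum or maximum is a *winner* at $y$. The shifts $\alpha$ decide which children can win, and the smaller shifts $\xi$ provide independent delays once the $\alpha$ are fixed. We assume exact sampling of these variables. The final schedule depends on them only through comparisons, so their digits can be generated on demand.

### 4.2 Scheduling the Packets

Define

$$\lambda=\frac{\varepsilon^3}{70\,L\,Q^3},\qquad\beta=\frac{6\ln M}{\lambda}. \tag{8}$$

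**Algorithm 2:** Co-flow scheduling with buffers

1. Build the event system of Section 2.1. Minimize $\sum_jw_j\,g_\emptyset(j^+)$ subject to $\mathbf{LP}_h$ and $g_\emptyset(o_t)=t$ for all $t$. If there is no solution, report that the instance is infeasible.
2. Repeat $G\leftarrow\text{Round}(\emptyset)$ until all loads of $G$ are at most $\beta$.
3. Give each packet $p$ a *stamp*, the smallest multiple of $\delta$ that is at least $G(p^-)$.
4. Go through the stamps $y$ in increasing order. Split the packets with stamp $y$ into matchings by Lemma 1. Send these in the next free rounds of the slot $t$ with $G(o_{t-1})\le y<G(o_t)$.

### 4.3 Analysis

Lemmas 4–7 hold for any event system and any solution of $\mathbf{LP}_h$. We write $G=G_\emptyset$.

**Analyzing the Time Lags.** We first show that an event usually has only one candidate, and that $G_\tau$ stays close to $g_\tau$.

**Lemma 4.** *A draw in step 2 of Algorithm 1 is accepted with probability at least $1-\varepsilon$. For the accepted draw, $\mathbb E\,|K_\tau(y)|\le(1-\varepsilon)^{-2}$ for every $y$.*

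The proof is in Appendix B.2.

**Lemma 5.** *Let $|\tau|=k$ and $y\in V$. Then $|G_\tau(y)-g_\tau(y)|\le\eta_k$. If $k<h$, then every winner at $y$ belongs to $K_\tau(y)$, and every $x\in K_\tau(y)$ has $\gamma_{\tau x}(y)\le\eta_k$.*

*Proof.* We use induction from the leaves, where $G_\tau=g_\tau$. For $k<h$, step 5 says that

$$(-1)^k\big(G_\tau(y)-g_\tau(y)\big)=\min_x\big\{\gamma_{\tau x}(y)-\alpha_{\tau x}+\mathrm{err}_x\big\},$$

where $\mathrm{err}_x=(-1)^k\big(G_{\tau x}(y)-g_{\tau x}(y)\big)-\xi_{\tau x}$. By induction, $\mathrm{err}_x\in[-2\eta_{k+1},\eta_{k+1}]$. This interval has length $3\eta_{k+1}$, so every winner is a candidate.

By (5), all scores are at least $-L\mu_k$, and the score of $x=y$ is at most 0. Hence $|G_\tau(y)-g_\tau(y)|\le L\mu_k+2\eta_{k+1}$, and every candidate has $\gamma_{\tau x}(y)\le L\mu_k+3\eta_{k+1}$. Finally,

$$L\mu_k+3\eta_{k+1}=(3L/\varepsilon+3)\,\eta_{k+1}\le Q\eta_{k+1}=\eta_k.\qquad∎$$

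Together with (7), this gives

$$z_{\tau x}(e)\ge z_\tau(e)-2\varepsilon\qquad\text{if $x$ is a candidate at an endpoint of $e$.} \tag{9}$$

**Lemma 6.** *For every outcome of the random choices, $0\le G[u,v]\le(1+\delta)\,g_\emptyset[u,v]$ for all $u\preceq v$, and $G[e]\ge1-\delta$ for all arcs $e$.*

*Proof.* At an inner node, $G_\tau[u,v]$ lies between $\min_xG_{\tau x}[u,v]$ and $\max_xG_{\tau x}[u,v]$. By (2), (4) and induction,

$$0\le G_\tau[u,v]\le(1+\varepsilon)^{h-|\tau|}g_\tau[u,v].$$

The first claim follows because $(1+\varepsilon)^h\le e^{\delta/2}\le1+\delta$.

Now let $e=(u,v)$ be an arc. Let $x$ be a winner at $v$ if $|\tau|$ is even, and a winner at $u$ if $|\tau|$ is odd. In both cases $G_\tau[e]\ge G_{\tau x}[e]$. Following such children from the root, we reach a leaf $\tau$ with $G[e]\ge g_\tau[e]$. By (2), Lemma 5 and (9), $g_\tau[e]\ge z_\tau(e)\ge1-2\varepsilon h=1-\delta$. ∎

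**Analyzing the Loads.** The next lemma is the main step.

**Lemma 7.** *With probability at least $1/2$, every resource has load at most $\beta$ at all times under $G$.*

*Proof Sketch.* We pass each arc down the tree to its candidates, until its length is comparable to the current scale. Constraints (3) and (6) bound the volume that reaches any one node. This lets us bound an exponential moment of the load by induction, losing a factor $1+O(\varepsilon)$ per level. The full proof is in Appendix A.

**Analyzing the Schedule.** We now return to co-flows.

**Lemma 8.** *If the program in step 1 has a solution, Algorithm 2 returns a $(\sigma,\beta)$-schedule with $\sigma=\lceil2/\delta\rceil\lceil\beta\rceil$. For every co-flow $j$,*

$$C_j(alg)-r_j\le\frac{1+\delta}{1-2\delta}\,\big(g_\emptyset(j^+)-r_j\big).$$

*Proof.* Let $y_p$ be the stamp of packet $p$. By Lemma 6,

$$G(p^-)\le y_p<G(p^-)+\delta\le G(p^+)-(1-2\delta). \tag{10}$$

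In particular, the arc of $p$ covers $y_p$.

*Speed.* The packets with a common stamp use each port at most $\beta$ times, so they need at most $\lceil\beta\rceil$ rounds. Since $G[o_{t-1},o_t]\le1+\delta$, a slot receives at most $1/\delta+2\le2/\delta$ stamps.

*Release times and deadlines.* A packet $p$ of $j$ has $G(o_{r_j})\le y_p<G(o_{d_j})$. So its slot $t$ exists and satisfies $r_j<t\le d_j$.

*Precedence.* If $p$ belongs to $j$, $p'$ belongs to $j'$ and $j\prec j'$, then $y_p<G(p^+)\le G(p'^-)\le y_{p'}$.

*Buffers.* Suppose item $a$ is present in a round that serves the stamp $y$. Then $y_p\le y\le y_{p'}$ for some packets $p,p'$ of $J_a$, so $G(a^-)\le y<G(a^+)$. The items present in this round therefore fill each buffer to at most $\beta$ times its capacity. An item present in an idle round is also present in the preceding busy round.

*Flow times.* Let $p$ be a last packet of $j$, sent in slot $t$. Then $G[o_{r_j},o_{t-1}]\ge(1-\delta)(t-1-r_j)$ by Lemma 6. Also $G(j^+)-G(o_{t-1})\ge G(p^+)-y_p\ge1-2\delta$ by (10). Adding the two bounds gives

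$$(1-2\delta)(t-r_j)\le G[o_{r_j},j^+]\le(1+\delta)\big(g_\emptyset(j^+)-r_j\big).\qquad∎$$

*Proof of Theorem 1.* We may assume that $\delta\le1$ is rational. Run Algorithm 2 with accuracy $\delta/6$. By Lemmas 2 and 3, every feasible schedule gives a solution of the program with value at most $\sum_jw_jC_j$. So a report of infeasibility is correct. Otherwise Lemma 8 gives the bound on weighted flow time, since $(1+\delta/6)/(1-\delta/3)\le1+\delta$.

Loads need to be checked only at the times $G(v)$. We have $M=O(N)$, so by Lemmas 4 and 7 the expected running time is $N^{O(h)}$. For $h=O(\log N)$, equation (8) gives

$$\sigma,\beta=O\big(h^3Q^3\log^2N\big),\qquad Q=O\big(h\log N+N^{1/h}\big).$$

Taking $h=\lceil\log N/\log\log N\rceil$ gives $O(\log^{11}N)$. Taking a constant $h>3/\zeta$ gives $O(N^\zeta)$. ∎

*Proof of Theorem 2.* Run Algorithm 2 with accuracy $1/6$. Lemma 8 gives $C_j(alg)\le2g_\emptyset(j^+)$. Now turn every round into a slot of its own. This moves no packet earlier and leaves the order of the rounds unchanged, so the result is a $(1,\beta)$-schedule. Each completion time grows by a factor of at most $\sigma$, and the factor 2 is absorbed in the bound on $\sigma$. For makespan, minimize $\max_jg_\emptyset(j^+)$ in step 1. ∎

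*Remark 1.* Suppose that a round may contain any $P$ packets, in place of a matching. This is the model of unit-time tasks on $P$ identical processors. Replace the ports by one resource on which every packet has demand $1/P$. A stamp then has at most $\beta P$ packets and again needs at most $\lceil\beta\rceil$ rounds. The proofs of Theorems 1 and 2 are otherwise unchanged.

## A Analysis of the Loads

This appendix proves Lemma 7. We assign a set $A_\tau$ of arcs to every node, starting from $A_\emptyset=A$. Let $|\tau|=k$.

- An arc $e\in A_\tau$ *stops* at $\tau$ if $g_\tau[e]\ge\eta_k$.
- Otherwise $e$ is *passed on*. It is placed in $A_{\tau x}$ for every $x\in K_\tau(y)$, where $y$ is the tail of $e$ if $k$ is even and the head of $e$ if $k$ is odd.

By (1), (2) and (9), every $e\in A_\tau$ has $g_\tau[e]\ge1-2\varepsilon k\ge1/2=\eta_h$. So all arcs that reach a leaf stop there. The set $A_\tau$ depends only on the variables $\alpha$ drawn at proper ancestors of $\tau$.

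Fix a resource $i$, write $s=s_i$, and let

$$\mathrm{vol}(\tau)=\sum_{e\in A_\tau}s(e)\,g_\tau[e].$$

**Lemma 9.** *For every outcome, a node $\tau$ of depth $k$ has $\mathrm{vol}(\tau)\le10\,Q^2\eta_k/\varepsilon^2$.*

*Proof.* We may assume that $A_\tau$ contains an arc $e=(u,v)$. By (2) and (3), it suffices to bound $g_\tau[\bot,\top]$. For $k\le1$, constraints (1) and (4) give $g_\tau[\bot,\top]\le(1+\varepsilon)\eta_0\le2Q\eta_k$.

Let $k\ge2$. The arc was passed on at depths $k-2$ and $k-1$, one of which is even and one odd. If $k'$ is either of these depths, Lemma 5 bounds the left side of (6) for that step by

$$\rho_{k'}+2\eta_{k'}/\varepsilon\le2\rho_{k-2}.$$

Thus $g[\bot,u]\le2\rho_{k-2}$ holds at the node reached by the even step, and $g[v,\top]\le2\rho_{k-2}$ holds at the node reached by the odd step. Each of these nodes is $\tau$ or its parent. At the parent we also have $g[u,v]<\eta_{k-1}$, because $e$ did not stop there. By (4),

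$$g_\tau[\bot,\top]\le(1+\varepsilon)(4\rho_{k-2}+\eta_{k-1})=(1+\varepsilon)\Big(\frac{8Q^2}{\varepsilon^2}+Q\Big)\eta_k\le\frac{10\,Q^2\eta_k}{\varepsilon^2}.\qquad∎$$

For a node $\tau$ of depth $k$, define

$$Y_\tau(t)=\sum_{e=(u,v)\text{ stops at }\tau}s(e)\cdot\mathbf 1\big[\,g_\tau(u)-\eta_k\le t\le g_\tau(v)+\eta_k\,\big],$$

$$Z_\tau(t)=Y_\tau(t)+\sum_xZ_{\tau x}(t-c_{\tau x}).$$

At a leaf the last sum is empty.

**Lemma 10.** *The arcs of $A_\tau$ that cover $t$ under $G_\tau$ have total demand at most $Z_\tau(t)$.*

*Proof.* We use induction from the leaves. Let $e=(u,v)\in A_\tau$ satisfy $G_\tau(u)\le t<G_\tau(v)$. If $e$ stops at $\tau$, then it is counted in $Y_\tau(t)$ by Lemma 5.

Otherwise let $x$ be a winner at $u$ if $k$ is even, and a winner at $v$ if $k$ is odd. Then $e\in A_{\tau x}$, since winners are candidates. In both cases,

$$G_{\tau x}(u)+c_{\tau x}\le G_\tau(u)\le t<G_\tau(v)\le G_{\tau x}(v)+c_{\tau x}.$$

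Indeed, one of the two outer inequalities is an equality because $x$ wins, and the other holds by the definition of the minimum or maximum. So $e$ covers $t-c_{\tau x}$ under $G_{\tau x}$. The claim follows by summing the induction hypothesis over the children. ∎

Fix the random choices at the proper ancestors of $\tau$, and define

$$\Phi_\tau=\int_{-\infty}^{\infty}\Big(\mathbb E\,e^{\lambda Z_\tau(t)}-1\Big)\,dt,$$

where the expectation is over the choices made in the call Round$(\tau)$. Let

$$\kappa_k=3(1+\varepsilon)\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2(h-k)}.$$

Since $2\varepsilon h\le1/4$ and $\varepsilon\le1/16$, we have $\kappa_k\le3\cdot\frac{17}{16}\cdot e^{1/4+4/15}<6$.

**Lemma 11.** *For every node $\tau$ of depth $k$ and all choices at its proper ancestors, $\Phi_\tau\le\kappa_k\,\lambda\,\mathrm{vol}(\tau)$.*

*Proof.* We use induction from the leaves. The argument covers the leaves too, with all sums over children empty.

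Write $\mathrm{vol}(\tau)=W+W'$, where $W$ comes from the arcs that stop and $W'$ from those that are passed on. An arc that stops has length at least $\eta_k$. Hence

$$Y_\tau(t)\le W/\eta_k,\qquad\int Y_\tau(t)\,dt\le3W. \tag{11}$$

Let $\alpha=(\alpha_{\tau x})_x$ be the accepted draw at $\tau$. It determines the sets $A_{\tau x}$. By (4), the acceptance rule and Lemma 4,

$$\sum_x\mathrm{vol}(\tau x)\le(1+\varepsilon)LW',\qquad\mathbb E_\alpha\sum_x\mathrm{vol}(\tau x)\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\,W'. \tag{12}$$

Condition on $\alpha$, and put

$$f_x(t)=\mathbb E\big[e^{\lambda Z_{\tau x}(t-c_{\tau x})}\,\big|\,\alpha\big]-1\ \ge0.$$

Given $\alpha$, the shift $c_{\tau x}$ is uniform on an interval of length $\eta_{k+1}$ and is independent of the function $Z_{\tau x}$. Therefore

$$\int f_x(t)\,dt=\Phi_{\tau x},\qquad f_x(t)\le\Phi_{\tau x}/\eta_{k+1}. \tag{13}$$

Let $F(t)=\lambda Y_\tau(t)+\sum_xf_x(t)$. By (11), (13), the induction hypothesis, the first part of (12) and Lemma 9,

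$$F(t)\le\frac{\lambda W}{\eta_k}+\frac{6\lambda(1+\varepsilon)LW'}{\eta_{k+1}}\le\frac{7\lambda LQ\,\mathrm{vol}(\tau)}{\eta_k}\le\frac{70\,\lambda LQ^3}{\varepsilon^2}=\varepsilon.$$

Given $\alpha$, the terms $Z_{\tau x}(t-c_{\tau x})$ are independent for different $x$. So

$$\mathbb E\big[e^{\lambda Z_\tau(t)}\,\big|\,\alpha\big]-1=e^{\lambda Y_\tau(t)}\prod_x\big(1+f_x(t)\big)-1\le e^{F(t)}-1\le(1+\varepsilon)F(t).$$

Integrate over $t$ and average over $\alpha$. Using (11), (13), the induction hypothesis and the second part of (12), we get

$$\Phi_\tau\le3(1+\varepsilon)\lambda W+\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\kappa_{k+1}\lambda W'\le\kappa_k\,\lambda\,\mathrm{vol}(\tau).$$

At a leaf, $W'=0$ and the second term is absent. ∎

*Proof of Lemma 7.* Let $\ell_i(t)$ be the load of resource $i$ at time $t$ under $G$, and let $I_i=\int(e^{\lambda\ell_i(t)}-1)\,dt$. We have $\mathrm{vol}(\emptyset)\le T$ by (1) and (3). So Lemmas 10 and 11 give $\mathbb E\,I_i\le6\lambda T$.

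Suppose that $\ell_i(t)>\beta$ for some $t$. Every arc has length at least $1/2$ by Lemma 6. An arc that covers $t$ therefore covers all of $[t-\frac14,t]$ or all of $[t,t+\frac14]$. So the load exceeds $\beta/2$ throughout one of these two intervals, and

$$I_i\ge\frac{e^{\lambda\beta/2}-1}4=\frac{M^3-1}4.$$

By Markov's inequality and a union bound over at most $M$ resources, this happens with probability at most

$$\frac{24\lambda TM}{M^3-1}\le\frac{M^2}{M^3-1}\le\frac12.\qquad∎$$

## B Missing Proofs

### B.1 Proof of Lemma 3

Put $g_\emptyset=\pi$. Given $g_\tau$ at depth $k<h$ and an event $x$, let $b=g_\tau(x)$ and

$$\psi(t)=\begin{cases}\max\{\,t+\varepsilon|t-b|,\ b-\rho_k\,\}&\text{if $k$ is even,}\\ \min\{\,t-\varepsilon|t-b|,\ b+\rho_k\,\}&\text{if $k$ is odd.}\end{cases}$$

Set $g_{\tau x}=\psi\circ g_\tau$, and set $z_\tau(e)=\min\{1,g_\tau[e]\}$ at every node.

The function $\psi$ is continuous and piecewise linear, with slopes in $\{0,1-\varepsilon,1+\varepsilon\}$. On $[b-\rho_k,b+\rho_k]$ its slope is at least $1-\varepsilon$. Constraints (1), (2) and (4) follow at once. Also $\psi(b)=b$ and

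$$\gamma_{\tau x}(y)\ge\varepsilon\,|g_\tau(y)-b|, \tag{14}$$

which gives (5).

For (3), note that $g_\tau$ is a nondecreasing function of $\pi$. So each set $\{v:g_\tau(v)\le t\}$ equals $\{v:\pi(v)\le t'\}$ for some $t'$. The arcs covering $t$ under $g_\tau$ are then exactly the arcs covering $t'$ under $\pi$. Thus all loads of $g_\tau$ are at most 1. Integrating the load from $g_\tau(\bot)$ to $g_\tau(\top)$ gives (3).

For (6) with $k$ even, we have $g_{\tau x}(\bot)\ge b-\rho_k$. By (14),

$$g_{\tau x}[\bot,y]\le\gamma_{\tau x}(y)+g_\tau(y)-b+\rho_k\le\rho_k+\Big(1+\frac1\varepsilon\Big)\gamma_{\tau x}(y).$$

The odd case is symmetric, using $g_{\tau x}(\top)\le b+\rho_k$.

For (7), the right side is negative if $\gamma_{\tau x}(y)\ge\eta_k/\varepsilon$, and there is nothing to prove. Otherwise (14) gives $|g_\tau(y)-b|\le\eta_k/\varepsilon^2=\rho_k/2$. The time interval of $e$ under $g_\tau$ contains a subinterval of length $z_\tau(e)\le1\le\rho_k/2$ with one end at $g_\tau(y)$. This subinterval lies in $[b-\rho_k,b+\rho_k]$. Hence $z_{\tau x}(e)\ge(1-\varepsilon)z_\tau(e)\ge z_\tau(e)-\varepsilon$. ∎

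### B.2 Proof of Lemma 4

Consider a single draw, before the acceptance test. Fix $y$ and let $X_x=\alpha_{\tau x}-\gamma_{\tau x}(y)$. Let $1\le q<|V|$. Condition on which $q$ of these variables are largest and on the values of all the others. Let $X^*$ be the largest of those other values.

By memorylessness, the top $q$ variables are then independent. Each is distributed as $\max\{X^*,-\gamma_{\tau x}(y)\}$ plus an exponential variable of mean $\mu_k$. If $|K_\tau(y)|>q$, then all of them are at most $X^*+3\eta_{k+1}=X^*+\varepsilon\mu_k$. Therefore

$$\Pr\big[|K_\tau(y)|>q\big]\le(1-e^{-\varepsilon})^q\le\varepsilon^q.$$

This bound is trivial for $q=0$ and for $q\ge|V|$. Summing over $q$ gives $\mathbb E|K_\tau(y)|\le1/(1-\varepsilon)$.

The draw is rejected with probability at most $Me^{-L}+M\varepsilon^L\le2Me^{-L}\le\varepsilon$. Conditioning on acceptance multiplies the expectation by at most $1/(1-\varepsilon)$. ∎

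## C Extra Memory and Extra Speed Are Necessary

This appendix proves Theorem 3. Using cliques as resources, and amplifying by lexicographic products, follows the hardness proofs for vector scheduling in [2, 22]. The counting in part (b) is in the spirit of [10]; see also [11] for the hardness of makespan without buffers.

Zuckerman [26] proved that approximating the chromatic number of an $n$-vertex graph within $n^{1-c}$ is NP-hard for every $c>0$. In particular, it is NP-hard to distinguish graphs $H$ with $\chi(H)\le n^{1/4}$ (the *yes* case) from graphs with $\chi(H)\ge n^{3/4}$ (the *no* case).

Let $H^t$ be the graph on $V(H)^t$ in which two tuples are adjacent if their entries are adjacent at the first position where they differ. For an integer $k\ge1$, put

$$H'=H^{2k},\qquad q=\lfloor n^{1/4}\rfloor^{2k},\qquad\ell=2^{k+1}.$$

**Lemma 12.** *In the yes case, $H'$ is $q$-colorable. In the no case, for large $n$, there is a probability measure on $V(H')$ under which every set of measure at least $1/(2q)$ contains an $\ell$-clique.*

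*Proof.* In the yes case, color each tuple by the tuple of its colors.

In the no case, the fractional chromatic number of $H$ is at least $\chi(H)/(1+\ln n)$ by [18]. By duality, there is a probability measure $\nu$ on $V(H)$ under which every independent set has measure at most $\theta=(1+\ln n)\,n^{-3/4}$. For large $n$ we have $\theta<1$.

We claim that for all integers $t\ge0$ and $r\ge-1$, a set $S\subseteq V(H^t)$ with no clique of size $2^{r+1}$ has $\nu^t(S)\le2^t\theta^{t-r}$. This is clear if $r=-1$, since $S$ is then empty, and also if $t=0$. Otherwise split $S$ into sections according to the first entry. The first entries whose sections contain a clique of size $2^r$ form an independent set of $H$. By induction on $t$,

$$\nu^t(S)\le\theta\cdot2^{t-1}\theta^{t-1-r}+2^{t-1}\theta^{t-r}=2^t\theta^{t-r}.$$

With $t=2k$ and $r=k$ the bound is $(4\theta)^k$. For large $n$ this is less than $n^{-k/2}/2\le1/(2q)$. ∎

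Both instances below have size $N\le n^{O(k\ell)}$ and can be built within that time. Choose $k$ so that $\ell=\Theta(\log^cn)$, where $c$ is a constant with $c/(c+2)>1-\zeta$. Then $N$ is at most quasi-polynomial in $n$, and $\ell/8>(\log N)^{1-\zeta}$ for large $n$. Since a schedule can be checked, it suffices to show that each instance is feasible in the yes case and has no schedule of the required kind in the no case.

**Proof of (a).** Every co-flow is a single packet on a $1\times1$ switch. Each vertex $v$ of $H'$ has a chain $v_0\prec v_1\prec\cdots\prec v_q$. There is one more co-flow $B$, with $v_0\prec B\prec v_q$ for all $v$. For each $\ell$-clique $X$ and each *level* $i\in\{1,\ldots,q\}$ there is a buffer of capacity 1. In this buffer, each $v\in X$ has an item of size 1 that is used by $v_{i-1}$ and $v_i$.

In the yes case, take the vertices in decreasing order of color. For a vertex $v$ of color $i$, send $v_0,\ldots,v_{i-1}$. When all vertices have been treated, send $B$. Then take the vertices in the same order and send $v_i,\ldots,v_q$.

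A vertex waiting between its two turns holds only items whose level is its color. During its first turn, a vertex of color $i$ holds levels at most $i$, and the waiting vertices have colors at least $i$. During its second turn it holds levels at least $i$, and the waiting vertices have colors at most $i$. So two vertices that hold the same level at the same time have the same color. They lie in no common clique, and the schedule is feasible.

In the no case, consider any schedule at any speed. In the round of $B$, each vertex $v$ has some level $i$ for which $v_{i-1}$ has been sent and $v_i$ has not. Some level is held by a set of vertices of measure at least $1/q$. This set contains an $\ell$-clique, so some buffer holds $\ell$ items. ∎

**Proof of (b).** Each vertex $v$ of $H'$ has a chain of co-flows $v_1\prec\cdots\prec v_q$, all with deadline $2q$. For each $\ell$-clique $X$ and each $i$ there is a separate pair of ports, on which $v_i$ has one packet for every $v\in X$. Each co-flow also has one packet on a private pair of ports, so that it is nonempty.

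In the yes case, a vertex $v$ of color $b$ sends all of $v_i$ in slot $b+i-1$. The vertices of a clique have different colors, so this schedule is feasible.

In the no case, suppose that there is a schedule of speed at most $\ell/8$. It has at most $q\ell/4$ rounds. Divide them into $\lceil q/2\rceil$ consecutive blocks of at most $\ell/2$ rounds. Each boundary between blocks is straddled by at most one co-flow of each chain. So at least $q/2$ co-flows of every chain are each sent within a single block.

There are at most $q^2$ pairs of an index and a block. By averaging, there are an index $i$ and a block such that the vertices $v$ with $v_i$ sent inside that block have measure at least $1/(2q)$. These vertices contain an $\ell$-clique. One pair of ports then carries $\ell$ packets in at most $\ell/2$ rounds, which is impossible. ∎
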